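# LIMITING POSTERIOR DISTRIBUTIONS UNDER MIXTURES OF DIRICHLET PRIORS WHEN PART OF THE SAMPLE IS COARSENED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each member of a sample from $F_0$ is either seen exactly or replaced by a set containing it, through a dominated coarsening-at-random mechanism. The prior is any mixture of Dirichlet processes with bounded total mass for which the posterior exists. Nothing is assumed about the shape or the entropy of the sets. The posterior is consistent if the probability of exact observation is positive almost everywhere. Suppose this probability is bounded away from zero, and sets of $F_0$-mass at most $t$ occur with probability $o(t^{1/2})$. Then the posterior has the efficient Gaussian limit for every linear functional whose information equation has a bounded solution. For nonatomic $F_0$, the condition $o(t^{1/2})$ is necessary for this to hold under all such priors. If the sets come from an independent random partition with a finite expected number of cells, the lower bound on the probability of exact observation alone gives the limit, for the whole distribution function on $\mathbb R^d$ and at every $F_0$. This includes a model in which nonparametric maximum likelihood is inconsistent.

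*Key words and phrases:* Bernstein–von Mises theorem, coarsening at random, limiting posterior distributions, mixtures of Dirichlet processes, partly interval-censored data, weighted gamma processes.

## 1. Introduction

Dirichlet processes (Ferguson (1973)) and their mixtures (Antoniak (1974)) have long served as priors for incomplete data. Doss (1994) showed how to simulate the posterior when each observation is only known to lie in some set. The large-sample theory is much narrower than this algorithm. Gaussian limits are known for complete data (Lo (1987), Ray and van der Vaart (2021)) and for right-censored data (Lo (1993), Kim and Lee (2004)). Brunner and Lo (1996) carried such limits from conjugate priors to their mixtures, and so answered Doss's question about consistency under right censoring.

The closest work beyond right censoring is that of Kim (2009); see also Kim, Lee and Kim (2005). Kim obtained the limit for doubly censored data under a Dirichlet prior, by identifying the posterior with one induced by a Dirichlet prior on the observables. This argument is special to the censoring pattern. Testing arguments apply to other patterns, but give rates rather than limiting distributions (Ghosal and van der Vaart (2007), Chérief-Abdellatif and Näf (2026)). Efficiency of nonparametric maximum likelihood has been proved model by model, or under empirical process conditions involving the censoring mechanism (Gu and Zhang (1993), van der Vaart (1994), van der Laan (1995), Huang (1999)).

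This paper treats censoring sets of any shape, provided some observations are exact. Let $\pi(z)$ be the probability that the value $z$ is seen exactly, and let the prior have bounded total mass. Section 2 proves consistency when $\pi>0$ almost everywhere. Section 3 assumes $\inf\pi>0$ and considers functionals whose information equation has a bounded solution. It gives a rate, an expansion of the posterior mean and, if small sets are rare enough, an efficient Gaussian limit. Section 4 shows that the condition on small sets is sharp. It also gives a model covered by Section 3 in which maximum likelihood is inconsistent and the member posteriors are not uniformly close, so that the lemma of Brunner and Lo cannot be used.

We keep their principle that the mixing distribution need not be studied. Censoring sets that contain too few exact values are absorbed into the mixing distribution, at the price of one unit of prior mass each. The posterior then becomes a mixture of weighted gamma processes (Lo (1982)), multiplied by a likelihood ratio for the other sets. Averaging this likelihood ratio takes the place of entropy conditions. The rest of this section sets up the method.

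Let $Z_1,\dots,Z_n$ be iid $F_0$ on a Polish space $\mathcal Z$. Given $Z_i=z$, and independently over $i$, the observation $X_i$ is either $z$ itself, with probability $\pi(z)$, or a *report* $Y_i\in\mathcal Y$, which falls in $dy$ with probability $k_y(z)Q(dy)$. Here $Q$ is $\sigma$-finite, $k\ge0$ is jointly measurable, each $k_y$ is bounded, and
$$\pi(z)+\int k_y(z)\,Q(dy)=1\quad\text{for all }z.\tag{1.1}$$
The main case is that of *censoring sets*, $k_y=1_{A_y}$, which is the dominated form of coarsening at random (Heitjan and Rubin (1991)). General kernels also allow noisy measurements.

Write $Ff=\int f\,dF$, and $|\alpha|$ for the total mass of $\alpha$. Let $J$ index the exact observations, let $N=\sum_{j\in J}\delta_{Z_j}$, and let $\mathcal E$ be the $\sigma$-field generated by $J$ and the exact values. If $D(dF|\alpha)$ is the Dirichlet law with shape $\alpha$, the posterior under a mixture prior is
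$$\Pi(dF|\boldsymbol x)\ \propto\ \prod_{i\notin J}F(k_{Y_i})\int D(dF|\alpha+N)\,v_n(d\alpha),\tag{1.2}$$
where $v_n$ is the mixing distribution updated by the exact values. We allow any $\mathcal E$-measurable $v_n$ carried by $\{|\alpha|\le M_n\}$, with $M_n$ nonrandom. We assume throughout that the posterior exists, in the sense that the right side of (1.2) is nonzero with probability tending to one. For censoring sets it suffices that the shapes charge almost every $A_y$. Posterior expectation is written $E_{\boldsymbol x}$. Note that (1.2) uses neither $\pi$ nor $Q$.

Reports with $F_0k_y=0$ never occur. We delete them and add their contribution in (1.1) to $\pi$, which increases $\pi$ on an $F_0$-null set. Put $r_y=k_y/F_0k_y$ and $Q_0(dy)=F_0(k_y)Q(dy)$, so that
$$F_0r_y=1,\qquad \int r_y(z)\,Q_0(dy)=1-\pi(z).\tag{1.3}$$
Let $p=|Q_0|$, which we take to be positive. Given $\mathcal E$, the reports are iid $Q_0/p$.

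For the rest of this section, assume that $\pi>0$ $F_0$-almost everywhere. Let $R=r_Y(Z)$ if $Z$ is replaced by the report $Y$, and let $R=0$ otherwise. For a censoring set, $R=1/F_0(A_Y)$. Define
$$d_n=E\min\{R/\pi(Z),\,n\},\qquad a_n=d_n+M_n+\log n.\tag{1.4}$$
The letter $C$ denotes constants that do not depend on $n$.

Let
$$\tilde F=\frac1n\sum_{j\in J}\frac{\delta_{Z_j}}{\pi(Z_j)},\qquad \mathcal Y_n=\{y:\tilde Fr_y\ge1/2\},\qquad p_n=Q_0(\mathcal Y_n).$$
Call a report *good* if it lies in $\mathcal Y_n$, and *bad* otherwise. Let $G$ and $B$ index the good and bad reports, and put $m=|G|$ and $b=|B|$. Let $\mathcal A$ be generated by $\mathcal E$, $B$ and the bad reports. Given $\mathcal A$, the good reports are iid with law $Q_0/p_n$ on $\mathcal Y_n$.

Fix $\eta\in(0,1]$. For a distribution $v'$ of shapes, let $\Gamma$ be the joint law, with the data held fixed, of the independent random measures
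$$\mu_0=\frac1n\sum_{j\in J}\frac{e_j\delta_{Z_j}}{\pi(Z_j)},\qquad \mu_1(dz)=\frac{\gamma(dz)}{n(\pi(z)\vee\eta)}.$$
Here the $e_j$ are iid standard exponential, and $\gamma$ is a gamma process whose shape is drawn from $v'$. Put $\mu=\mu_0+\mu_1$ and
$$\Lambda=\exp\{np_n-n\mu_0(1-\pi)-n\mu_1(1-(\pi\vee\eta))\}\prod_{i\in G}\mu(r_{Y_i}).\tag{1.5}$$

**Lemma 1.1.** *There is an $\mathcal A$-measurable $v'$, carried by $\{|\alpha|\le M_n+b\}$, such that the following holds whenever $J\neq\emptyset$ and (1.2) is defined. Under $\Lambda\,d\Gamma/\int\Lambda\,d\Gamma$, the measure $F=\mu/|\mu|$ has distribution (1.2), and $n|\mu|$ is a mixture of gamma variables with unit scale and shapes in $[n-b,n+M_n]$.*

**Proof.** Ferguson's conjugacy theorem states that
$$F(dz)\,D(dF|\beta)=D(dF|\beta+\delta_z)\,\beta(dz)/|\beta|.\tag{1.6}$$
Apply it once for each bad report, as in Antoniak (1974). This rewrites (1.2) with the product restricted to $G$, and with $v_n$ replaced by an $\mathcal A$-measurable $v''$ carried by $\{|\alpha|\le M_n+b\}$. If $J$ is empty or this operation gives the zero measure, take $v'=v_n$.

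For fixed $\alpha$, multiply the law of $(\mu_0,\mu_1)$ by $\exp\{-n\mu_0(1-\pi)-n\mu_1(1-(\pi\vee\eta))\}$. The formula $Ee^{-\gamma f}=\exp\{-\int\log(1+f)\,d\alpha\}$ shows that the result is
$$c(\alpha)=\prod_{j\in J}\pi(Z_j)\ \exp\int\log(\pi\vee\eta)\,d\alpha$$
times a law under which $n\mu$ is a gamma process with shape $\alpha+N$. Under that law, $F$ is $D(\cdot|\alpha+N)$ and is independent of $|\mu|$. Let $c'(\alpha)$ be the corresponding mean of $|\mu|^m$. For given data, $cc'$ is bounded away from zero and infinity on $\{|\alpha|\le M_n+b\}$. Since $\prod_G\mu(r_{Y_i})=|\mu|^m\prod_GF(r_{Y_i})$, the choice $v'\propto v''/(cc')$ gives (1.2). The factor $|\mu|^m$ raises the shape of $n|\mu|$ to $|\alpha|+|J|+m=|\alpha|+n-b$. ∎

From now on $E_{\boldsymbol x}$ also refers to this extension of the posterior. We shall use
$$\psi(t)=\min(t^2,|t|),\qquad \rho(t)=(1+t^2)^{1/2}-1.$$
These satisfy $\psi/3\le\rho\le\psi$, $\psi(s+t)\le4\psi(s)+4\psi(t)$, $|\rho'|\le1$, $\rho'^2\le2\rho$, and
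$$\rho(s+t)\le\rho(s)+\rho'(s)t+2\psi(t).\tag{1.7}$$
Put $\chi=(m-np_n)^2/(np_n)$, with $\chi=0$ if $p_n=0$.

**Lemma 1.2.** *We have $b=O_P(a_n)$, $\chi=O_P(1)$ and $-\log\int\Lambda\,d\Gamma\le O_P(a_n)$. Moreover,*
$$E_{\boldsymbol x}\,n\psi(|\mu|-1)=O_P(a_n).\tag{1.8}$$

**Proof.** Let $c_j(y)=r_y(Z_j)/\{n\pi(Z_j)\}$ for $j\in J$, and let $c_j(y)=0$ otherwise. These variables are iid with mean $1/n$, and their sum is $\tilde Fr_y$. Define
$$\omega(y)=\rho(\tilde Fr_y-1)+\sum_j\psi(c_j(y)),\qquad \Omega=n\int\omega\,dQ_0.$$
Repeated use of (1.7) gives
$$E\rho(\tilde Fr_y-1)\le2\sum_jE\psi(c_j-1/n)\le2\sum_jE\psi(c_j)+2/n.$$
Also $n\int\sum_jE\psi(c_j)\,dQ_0=d_n$. Hence $E\Omega\le3d_n+2$. Since $\omega\ge\rho(1/2)$ off $\mathcal Y_n$, we have $nQ_0(\mathcal Y_n^c)\le C\Omega$.

For $y\in\mathcal Y_n$, put $\ell(y)=\int\log\mu_0(r_y)\,d\Gamma$, $u_j=c_j/\tilde Fr_y$ and $\tau=\sum u_j^2$. Then $\sum u_j=1$ and $\tau\le\min\{1,4\sum\psi(c_j)\}$. For $s>0$, convexity of $u\mapsto u^{-1}\log(1+su)$ gives
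$$\prod_j(1+su_j)^{-1}\le(1+s\tau)^{-1/\tau}.$$
The two sides are the Laplace transforms of $\sum u_je_j$ and of a gamma variable with shape $1/\tau$ and mean one. The expected logarithm of the latter is at least $-\tau$, because the digamma function at $x$ is at least $\log x-1/x$. From $\log v=\int_0^\infty(e^{-s}-e^{-sv})\,ds/s$ and Jensen's inequality, we get
$$\log\tilde Fr_y-\tau\le\ell(y)\le\log\tilde Fr_y.$$
Both $v-1-\log v$ and $\log^2v$ are at most $C\rho(v-1)$ for $v\ge1/2$. Therefore $\tilde Fr_y-1-\ell\le C\omega$ and $\ell^2\le C\omega$ on $\mathcal Y_n$. Set $\ell=0$ off $\mathcal Y_n$. By Jensen's inequality and (1.3),
$$\begin{aligned}\log\int\Lambda\,d\Gamma&\ge np_n-n\int\tilde Fr_y\,Q_0(dy)-\frac{M_n+b}{\eta}+\sum_{i\in G}\ell(Y_i)\\&\ge-C\Omega-\frac{M_n+b}{\eta}+\Big\{\sum_{i\notin J}\ell(Y_i)-nQ_0\ell\Big\}.\end{aligned}$$

Let $n'=n-|J|$ and $\Theta=\{n'+(n'-np)^2\}/(np)$, so that $E\Theta\le2$. For an $\mathcal E$-measurable function $f$ on $\mathcal Y$, a variance calculation and the Cauchy–Schwarz inequality give
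$$E\Big[\Big\{\sum_{i\notin J}f(Y_i)-nQ_0f\Big\}^2\,\Big|\,\mathcal E\Big]\le\Theta\,nQ_0f^2.$$
The choices $f=1_{\mathcal Y_n^c}$, $f=1_{\mathcal Y_n}$ and $f=\ell$ prove the first three assertions. By Lemma 1.1, the left side of (1.8) is at most $4(b+M_n)+4(n+M_n)/n$. ∎

The next lemma turns exponential moments into posterior bounds. Bounding the numerator and the denominator of a posterior separately is a standard device; see Ghosal, Ghosh and van der Vaart (2000).

**Lemma 1.3.** *Put $\kappa=n\mu_1((\eta-\pi)^+)$. Consider at most $n^C$ variables $S_l$, each of one of the following kinds.*

(a) *$S_l$ is a nonrandom nonnegative function of $\mu_0$, with $E\int e^{S_l}d\Gamma\le e^{Ca_n}$.*

(b) *$S_l=n\eta|\mu_1|/2$.*

(c) *$S_l=S(\varphi)=\sum_{i\in G}\varphi(Y_i)-n\int(e^{\varphi(y)}-1)\mu(r_y)\,Q_0(dy)$, where $\varphi$ is bounded and may depend measurably on $\mu$.*

*Then $E_{\boldsymbol x}[\max_lS_l-\kappa]\le O_P(a_n)$.*

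**Proof.** Fix $(\mu_0,\mu_1)$, and let $w=\int_{\mathcal Y_n}e^\varphi\mu(r_y)\,dQ_0$. Conditionally on $\mathcal A$, the mean of $\prod_Ge^{\varphi(Y_i)}\mu(r_{Y_i})$ is $(w/p_n)^m$, read as $1$ if $p_n=0$. Maximizing over $w$ and using $\log x\le x-1$ shows that
$$(w/p_n)^m\le\exp\{\chi+n(w-p_n)\}.$$
By (1.3), $w-\mu(1-\pi)\le\int(e^\varphi-1)\mu(r_y)\,dQ_0$. Hence
$$E[\Lambda e^{S(\varphi)-\kappa}\mid\mathcal A]\le e^\chi.\tag{1.9}$$
Jensen's inequality gives
$$E_{\boldsymbol x}[\max_lS_l-\kappa]\le\log\sum_l\int\Lambda e^{S_l-\kappa}d\Gamma-\log\int\Lambda\,d\Gamma.$$
Since $\Gamma$ is $\mathcal A$-measurable, (1.9) bounds the conditional mean of the $l$th integral by $e^\chi$ in case (c). With $\varphi=0$, it gives the bound $e^\chi\int e^{S_l}d\Gamma$ in the other cases. In case (b), $\int e^{S_l}d\Gamma\le2^{M_n+b}$. Markov's inequality and Lemma 1.2 complete the proof. ∎

**Remark 1.1.** Under (1.1), the censoring sets that occur have positive $F_0$-mass. This excludes the half-lines produced by bivariate right censoring of a continuous distribution. In that model the Dirichlet posterior can be inconsistent; see the account of Pruitt's example in Ghosh, Hjort, Messan and Ramamoorthi (2006).

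## 2. Consistency of Mixtures of Dirichlet Priors for Coarsened Data Models

**Theorem 2.1.** *Suppose $\pi>0$ $F_0$-almost everywhere and $M_n=o(n)$. Then, for every bounded measurable $f$,*
$$E_{\boldsymbol x}|Ff-F_0f|\to0\quad\text{in probability}.\tag{2.1}$$
*If $\mathcal Z=\mathbb R^d$, then also $E_{\boldsymbol x}\sup_t|F(t)-F_0(t)|\to0$ in probability. Conversely, if $F_0$ is nonatomic and $F_0\{\pi=0\}>0$, then (2.1) fails for some Dirichlet prior and some indicator $f$.*

**Proof.** Dominated convergence gives $d_n=o(n)$, so $a_n=o(n)$. By (1.8), $E_{\boldsymbol x}\big||\mu|-1\big|\to0$ in probability. Let $0\le f\le1$ and $0<\lambda<1$, and put $c_\lambda=F_0[\pi f/(\pi+\lambda f)]$. Then
$$E\int e^{-n\lambda\mu_0f}\,d\Gamma=(1-\lambda c_\lambda)^n.$$
Thus $S=n\lambda(c_\lambda-\mu_0f)^+$ satisfies $E\int e^Sd\Gamma\le2$. Apply Lemma 1.3(a) with $\eta=\lambda^2$. Since $\kappa\le n\eta|\mu|$ and $Ff\ge\mu_0f-\big||\mu|-1\big|$,
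$$E_{\boldsymbol x}(F_0f-Ff)^+\le F_0f-c_\lambda+\lambda+o_P(1).$$
The left side does not depend on $\lambda$, and $c_\lambda\to F_0f$ as $\lambda\to0$. The same argument for $1-f$ proves (2.1). Finitely many brackets give the uniform statement.

For the converse, there is a countable set $\mathcal C$ that meets $\{k_y>0\}$ for $Q_0$-almost every $y$. Indeed, by Fubini's theorem almost every infinite sample from $F_0$ has this property. Let $\alpha$ be carried by $\mathcal C$ and charge each of its points. The posterior exists, and its draws are carried by $\mathcal C$ and the exact values. They give mass zero to $\{\pi=0\}\setminus\mathcal C$, which has positive $F_0$-mass. ∎

**Remark 2.1.** Theorem 2.1 answers Doss's consistency question, in probability, for all censoring sets of the form (1.1) with $\pi>0$. It needs no Kullback–Leibler support condition, and the shapes may be singular with respect to $F_0$.

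## 3. Limiting Posterior Distributions for Coarsened Data Models

Throughout this section, assume that $\pi(z)\ge\eta>0$ for all $z$. We use this $\eta$ in Section 1, so that $\kappa=0$.

Write $F(h|x)=h(z)$ if $x$ is the exact value $z$, and $F(h|y)=F(hk_y)/F(k_y)$ for a report $y$. If $Fk_y=0$, set $F(h|y)=F_0(h|y)$. The information operator is
$$Ih(z)=\pi(z)h(z)+\int F_0(h|y)\,r_y(z)\,Q_0(dy),$$
and the information equation for the functional $Ff$ is $Ih=f$. For bounded $h$, define
$$T_n(h)=\frac1n\sum_iF_0(h|X_i),\qquad U_n(h)=n^{1/2}\Big\{Fh-\frac1n\sum_iF(h|X_i)\Big\}.$$
The mean of $T_n(h)$ is $F_0h=F_0(Ih)$. The variable $F_0(h|X)-F_0h$ is the score of the submodel $dF_t\propto e^{th}dF_0$, and its covariance with $F_0(h'|X)$ is $\operatorname{Cov}_{F_0}(Ih,h')$. It is therefore the efficient influence function for the mean of $Ih$; see van der Vaart (1998), Section 25.5. The process $U_n$ is the residual in the self-consistency equation of Efron (1967) and Turnbull (1976).

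Let $g_h(y)=F(h|y)-F_0(h|y)$. By (1.3), $\int g_hF(r_y)\,dQ_0=Fh-F(Ih)$. Hence
$$F(Ih)=T_n(h)+n^{-1/2}U_n(h)+\Delta_n(h),\tag{3.1}$$
where
$$\Delta_n(h)=\frac1n\sum_{i\notin J}g_h(Y_i)-\int g_h(y)F(r_y)\,Q_0(dy).$$
This is a relative of van der Laan's (1995) identity for maximum likelihood estimators. We show that $\Delta_n$ is small and that $U_n$ is asymptotically Gaussian.

Call a uniformly bounded class $\mathcal H$ of measurable functions *regular* if it has the following two properties.

1. Every member is a pointwise limit of a sequence from a fixed countable subclass.
2. There is a $C$ such that, for every probability measure $P'$ and every $\epsilon\le1/2$, at most $\epsilon^{-C}$ brackets $[l,u]$ with $P'(u-l)\le\epsilon$ cover $\mathcal H$.

Finite classes of bounded functions are regular, as are the indicators of lower orthants in $\mathbb R^d$. In the proofs we scale $\mathcal H$ so that $|h|\le1$.

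**Lemma 3.1.** *Let $u_y(z)$ be jointly measurable with $|u_y(z)|\le1$. For finite signed measures $\nu$, put $\Phi_u(\nu)=n\int\rho(\nu(r_yu_y))\,Q_0(dy)$. There are $\lambda>0$ and $C$, depending only on $\eta$, such that*
$$E\int\exp\{\lambda\Phi_u(\mu_0-F_0)\}\,d\Gamma\le\exp\{C(d_n+1)\}.$$

**Proof.** Under the joint law of the data and the $e_j$, the measure $\mu_0-F_0$ is a sum of $n$ independent copies of $\xi=(w\delta_Z-F_0)/n$. Here $w$ is a standard exponential variable divided by $\pi(Z)$ if $Z$ is seen exactly, and $w=0$ otherwise. Thus $E[w|Z]=1$, and $E[w^je^{\eta w/2}|Z]\le C$ for $0\le j\le3$.

Fix $\nu$, and let
$$g(z)=\int\rho'(\nu(r_yu_y))\,u_y(z)r_y(z)\,Q_0(dy).$$
By (1.3) and the Cauchy–Schwarz inequality, $|g|\le1$ and $F_0g^2\le2\Phi_u(\nu)/n$. By (1.7), $\Phi_u(\nu+\xi)\le\Phi_u(\nu)+L+K$, where
$$L=wg(Z)-F_0g,\qquad K=2n\int\psi\Big(\frac{wr_y(Z)+1}{n}\Big)Q_0(dy).$$
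We have $EL=0$, $|L|\le w+1$ and $K\le2(w+1)$. Also
$$K\le8(w+w^2)\zeta(Z)+8/n,\qquad \zeta(z)=n\int\psi(r_y(z)/n)\,Q_0(dy),$$
and $F_0\zeta\le d_n/n$. Now use $e^x\le1+x+x^2e^{|x|}/2$, together with $L^2\le2w^2g(Z)^2+2F_0g^2$ and $K^2\le2(w+1)K$. For $0<t\le\eta/6$, this gives
$$Ee^{t\Phi_u(\nu+\xi)}\le\exp\{(t+C_1t^2/n)\Phi_u(\nu)+C_1(d_n+1)/n\},$$
where $C_1$ depends only on $\eta$.

Take $\lambda=\min\{\eta/12,1/(4C_1)\}$, $t_0=\lambda$ and $t_{j+1}=t_j+C_1t_j^2/n$. By induction, $t_j\le2\lambda$ for $j\le n$. Integrate out the $n$ summands one at a time, and use $\Phi_u(0)=0$. ∎

**Lemma 3.2.** *If $\mathcal H$ is regular, then $E_{\boldsymbol x}\sup_{h\in\mathcal H}|\Delta_n(h)|=O_P(a_n/n)$. For each bounded $h$, also $E_{\boldsymbol x}\sum_{i\notin J}g_h(Y_i)^2=O_P(a_n)$.*

**Proof.** First let $h$ range over a nonrandom family of at most $n^C$ functions bounded by one. Put
$$\sigma_h^2=\int g_h^2\,\mu(r_y)\,dQ_0,\qquad W_h=\sum_{i\in G}g_h(Y_i)-n\int g_h\,\mu(r_y)\,dQ_0.$$
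Let $u_y=\{h-F_0(h|y)\}/2$, $s=\mu(r_yu_y)$ and $v=\mu(r_y)$. Then $F_0(r_yu_y)=0$, $|s|\le v$ and $g_h^2v=4s^2/v$, with $0/0=0$. Considering $v\ge1/2$ and $v<1/2$ separately gives $s^2/v\le2\psi(s)+2\psi(v-1)$. Since $\rho$ is 1-Lipschitz,
$$n\sigma_h^2\le C\{\Phi_u(\mu_0-F_0)+\Phi_1(\mu_0-F_0)+n|\mu_1|\}.$$
Lemma 3.1 and Lemma 1.3(a),(b) now give $E_{\boldsymbol x}\max_hn\sigma_h^2=O_P(a_n)$.

The inequality $e^x-1\le x+x^2$ for $|x|\le1$ yields
$$S(\pm g_h/2)\ge\pm W_h/2-n\sigma_h^2/4,\qquad S(g_h^2/4)\ge\sum_{i\in G}g_h(Y_i)^2/4-n\sigma_h^2/2.$$
By Lemma 1.3(c), the first bound gives $E_{\boldsymbol x}\max_h|W_h|=O_P(a_n)$. The second proves the last assertion of the lemma, because bad reports contribute at most $4b$.

Next,
$$n\Delta_n(h)=W_h+\sum_{i\in B}g_h(Y_i)+n(|\mu|-1)\int g_hF(r_y)\,dQ_0.$$
The last integral is at most $\min(2,\sigma_h|\mu|^{-1/2})$ in absolute value. Thus
$$n|\Delta_n(h)|\le|W_h|+2b+n\sigma_h^2+Cn\psi(|\mu|-1).$$
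Together with Lemma 1.2, this proves $E_{\boldsymbol x}\max_h|\Delta_n(h)|=O_P(a_n/n)$ for the finite family.

Now cover $\mathcal H$ by at most $n^C$ brackets $[l,l+\beta]$, with $|l|\le1$, $0\le\beta\le2$ and $F_0\beta\le1/n$. The bound just proved applies to all the functions $l$ and $\beta/2$. By (3.1), $\Delta_n(f)$ is the difference of the two positive linear functionals $n^{-1}\sum F(f|X_i)+F(If)$ and $T_n(f)+Ff$. For $h$ in the bracket, it follows that
$$|\Delta_n(h-l)|\le|\Delta_n(\beta)|+T_n(\beta)+F\beta.$$
Since $E\exp\{nT_n(\beta)/2\}\le(1+F_0\beta)^n\le e$, we have $\max_\beta T_n(\beta)=O_P(n^{-1}\log n)$. Similarly, $E\int\exp(n\eta\mu_0\beta/4)\,d\Gamma\le e$. Finally,
$$F\beta\le2\mu_0\beta+4|\mu_1|+8\psi(|\mu|-1).$$
Lemma 1.3 and (1.8) give $E_{\boldsymbol x}\max_\beta F\beta=O_P(a_n/n)$. ∎

Let $\mathbb G$ be the centered Gaussian process on $\mathcal H$ with covariance $\operatorname{Cov}\{F_0(h|X),F_0(h'|X)\}$. The functions $F_0(h|\cdot)$ inherit polynomial bracketing numbers from $\mathcal H$. By the bracketing central limit theorem, $\mathbb G$ is tight and is the limit of $n^{1/2}\{T_n(h)-F_0h\}$ in $\ell^\infty(\mathcal H)$. Convergence of posterior laws will mean convergence in probability in the bounded Lipschitz metric on this space. For these notions, and for the symmetrization and chaining used next, see van der Vaart and Wellner (1996).

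**Lemma 3.3.** *If $\mathcal H$ is regular, then*
$$\sup_h|E_{\boldsymbol x}U_n(h)|\le CM_nn^{-1/2},\qquad E_{\boldsymbol x}\sup_h|U_n(h)|\le C(1+M_nn^{-1/2}).$$
*If $M_n=o(n^{1/2})$, then $\mathcal L\{U_n|\boldsymbol x\}\to\mathcal L\{\mathbb G\}$.*

**Proof.** Given $F$ and the data, draw $Z_i^*$ independently from $F(\cdot|X_i)$, as in the algorithm of Doss (1994). Let $F_n^*$ be their empirical distribution. Write $U_n=V_n+V_n'$, where $V_n=n^{1/2}(F-F_n^*)$. Given $F$, the process $U_n$ is fixed, and $V_n'(h)$ is a normalized sum of bounded, independent, centered variables. Hence
$$U_n=E_{\boldsymbol x}[V_n\mid F].\tag{3.2}$$

By (1.6), the law of $F$ given the $Z_i^*$ is a mixture of the laws $D(\cdot|\alpha+nF_n^*)$ with $|\alpha|\le M_n$. Given also $\alpha$, represent $F$ as $(\gamma+\sum e_i\delta_{Z_i^*})/S$, as in Brunner and Lo (1996). The total mass $S$ of the numerator is independent of $F$ and has mean $n+|\alpha|$. Moreover,
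$$S(F-F_n^*)h=\sum_i(e_i-1)\{h(Z_i^*)-F_n^*h\}+\gamma(h-F_n^*h).\tag{3.3}$$
Taking means proves the first bound.

Let $\mathcal H'$ be $\mathcal H$ or a class of differences of its members. Symmetrize $n^{-1/2}\sum(e_i-1)h(Z_i^*)$, replacing $e_i-1$ by $e_i$ times an independent random sign. Given the $e_i$, the resulting process is sub-Gaussian for a metric bounded by
$$C\Big(n^{-1}\sum e_i^4\Big)^{1/4}(F_n^*|h-h'|)^{1/4}.$$
The covering numbers for $(F_n^*|\cdot|)^{1/4}$ are polynomial, uniformly in $F_n^*$. The entropy integral up to radius $t^{1/4}$ is therefore at most $Ct^{1/5}$. With (3.2), (3.3) and the independence of $S$ and $F$, Dudley's bound gives
$$E_{\boldsymbol x}\sup_{\mathcal H'}|U_n|\le E_{\boldsymbol x}\sup_{\mathcal H'}|V_n|\le CE_{\boldsymbol x}\Big(\sup_{\mathcal H'}F_n^*|h|\Big)^{1/5}+CM_nn^{-1/2}.\tag{3.4}$$
This proves the second bound.

Suppose now that $M_n=o(n^{1/2})$. Theorem 2.1 and (3.4) for a single function show that $E_{\boldsymbol x}|F_n^*f-F_0f|\to0$ in probability for every bounded $f$. By bracketing, this holds with a supremum over $f=|h-h'|$, $h,h'\in\mathcal H$, inside the expectation. Then (3.4) gives asymptotic equicontinuity of $U_n$ for the totally bounded semimetric $F_0|h-h'|$.

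It remains to identify the limit. Fix a bounded $h$. In (3.3), $S/n\to1$ and $|\gamma|/n^{1/2}\to0$ in probability. Expanding the characteristic function of the sum gives, in probability,
$$E_{\boldsymbol x}e^{iV_n(h)}\to\exp\{-\operatorname{Var}_{F_0}(h)/2\}.$$
The conditional variance of $V_n'(h)$ given $F$ is
$$Fh^2-n^{-1/2}U_n(h^2)-\frac1n\sum_iF(h|X_i)^2.$$
By Theorem 2.1, (3.4) and the last assertion of Lemma 3.2, it converges to $s^2=F_0h^2-E[F_0(h|X)^2]$. Since $V_n=U_n-V_n'$, conditioning on $F$ gives
$$E_{\boldsymbol x}e^{iV_n(h)}=e^{-s^2/2}E_{\boldsymbol x}e^{iU_n(h)}+o_P(1).$$
Thus $E_{\boldsymbol x}e^{iU_n(h)}\to\exp[-\operatorname{Var}\{F_0(h|X)\}/2]$. Linearity in $h$ gives all finite-dimensional limits. ∎

Let $\hat F=E_{\boldsymbol x}F$ be the posterior mean.

**Theorem 3.1.** *Suppose $\inf\pi>0$ and $\mathcal H$ is regular. Then*
$$\sup_{h\in\mathcal H}|\hat F(Ih)-T_n(h)|=O_P(a_n/n),\qquad E_{\boldsymbol x}\sup_{h\in\mathcal H}|(F-F_0)(Ih)|=O_P(n^{-1/2}+a_n/n).$$
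*Suppose further that $M_n=o(n^{1/2})$ and*
$$P(R>s)=o(s^{-1/2})\quad\text{as }s\to\infty.\tag{3.5}$$
*Then, in $\ell^\infty(\mathcal H)$,*
$$\mathcal L\{n^{1/2}(F-\hat F)(Ih)\,|\,\boldsymbol x\}\to\mathcal L\{\mathbb G\}\qquad\text{and}\qquad\mathcal L\{n^{1/2}(\hat F-F_0)(Ih)\}\to\mathcal L\{\mathbb G\}.$$
*The posterior may equally be centered at $T_n(h)$, and $\hat F(Ih)$ is asymptotically efficient.*

**Proof.** Insert Lemmas 3.2 and 3.3 in (3.1). Since $d_n\le\eta^{-1}\int_0^nP(R>s)\,ds$, the further assumptions give $a_n=o(n^{1/2})$. ∎

To reach the distribution function itself, we must solve the information equation. Write $P(R>s|Z=z)=\int_{\{r_y(z)>s\}}r_y(z)\,Q_0(dy)$.

**Lemma 3.4.** *Suppose $\inf\pi>0$ and, for some $s<\infty$,*
$$\sup_zP(R>s|Z=z)/\pi(z)<1.\tag{3.6}$$
*Then $I$ is invertible on the bounded measurable functions, and $I^{-1}$ maps regular classes to regular classes.*

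**Proof.** Let
$$Kf(z)=\pi(z)^{-1}\int_{\{r_y(z)>s\}}F_0(f|y)\,r_y(z)\,Q_0(dy).$$
This positive kernel has norm less than one, so $\bar K=\sum_{j\ge0}K^j$ is a bounded positive kernel. For $t\in[0,1]$, put $I_th=(1-t)\pi h+tIh$. Suppose $h$ is bounded and $I_th=f$. Then
$$F_0(hf)=F_0(\pi h^2)+t\int F_0(h|y)^2\,Q_0(dy)\ge\eta F_0h^2,$$
so $\|h\|_2\le\|f\|_2/\eta$ in $L_2(F_0)$. Splitting the integral in $I$ at $r_y(z)=s$ gives $|h|\le K|h|+(|f|+sF_0|h|)/\eta$. Iterating,
$$|h|\le C\{\bar K|f|+\|f\|_2\}.\tag{3.7}$$
In particular, $\|h\|_\infty\le C\|I_th\|_\infty$ uniformly in $t$. The operator $I_0$ is invertible. By this uniform bound, Neumann series carry invertibility to $t=1$ in finitely many steps of fixed length.

Given $P'$, bracket the original class to accuracy $\epsilon$ under the probability measure proportional to $F_0+P'\bar K$, using uniformly bounded brackets. If $l\le f\le u$, then (3.7) bounds $|I^{-1}f-I^{-1}l|$ by $C\{\bar K(u-l)+\|u-l\|_2\}$. The $P'$-integral of this bound is at most $C\epsilon^{1/2}$, so the bracketing numbers remain polynomial. By (3.7), $I^{-1}$ also preserves bounded pointwise limits. ∎

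**Corollary 3.1.** *Suppose $\inf\pi>0$, $M_n=o(n^{1/2})$, and (3.5) and (3.6) hold. For every regular class $\mathcal F$, the posterior law of $n^{1/2}(F-\hat F)$ and the sampling law of $n^{1/2}(\hat F-F_0)$ have the same centered Gaussian limit in $\ell^\infty(\mathcal F)$, with covariance*
$$F_0(f\,I^{-1}f')-F_0f\,F_0f'.$$
*Condition (3.6) holds if $\inf\pi>1/2$. For censoring sets with $Q$ finite, (3.5) and (3.6) hold at every $F_0$, and $a_n=O(M_n+\log n)$.*

**Proof.** Apply Theorem 3.1 to $\mathcal H=I^{-1}\mathcal F$. The ratio in (3.6) is at most $(1-\pi)/\pi$. For censoring sets, $ER\le|Q|$ and
$$\sup_zP(R>s|Z=z)\le Q\{y:0<F_0(A_y)<1/s\},$$
which tends to zero if $Q$ is finite. ∎

**Remark 3.1.** Suppose a random partition, independent of $Z$, divides $\mathcal Z$ into a region of exact observation and a number of censoring cells. Then $|Q|$ is the expected number of cells. Provided $\inf\pi>0$, Corollary 3.1 thus covers partly interval-censored data with a finite expected number of inspections. It also covers the multivariate versions with finitely many cells in expectation, whatever their shape.

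The corollary applies as well to normal measurement error of known covariance with a validation subsample, when $\mathcal Z\subset\mathbb R^d$ is compact. There $r_y(z)\le e^{C(1+|y|)}$, which gives (3.5) and (3.6).

**Remark 3.2.** For right censoring on $[0,t_0]$, merge $(t_0,\infty)$ into one point. Count each observation known to exceed $t_0$ as an exact observation of that point. By the independence properties of the Dirichlet process, the further details of these observations only alter $v_n$. They may be added to $\mathcal E$, since the remaining reports stay conditionally iid. If the censoring times are iid and exceed $t_0$ with positive probability, Corollary 3.1 recovers, in probability, the limit of Brunner and Lo (1996) for Dirichlet mixtures.

**Remark 3.3.** The choice $\alpha=0$ in (1.2) is a Bayesian bootstrap on the exact values. For censoring sets with $Q$ finite, the expected number of sets containing no exact value is at most
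$$\int nF_0(A_y)\{1-\eta F_0(A_y)\}^{n-1}Q(dy)\to0.$$
This bootstrap therefore exists with probability tending to one, and Corollary 3.1 applies to it.

## 4. Small Censoring Sets and Maximum Likelihood

Consider censoring sets with $\inf\pi>0$, and let
$$H(t)=Q_0\{y:F_0(A_y)\le t\}.$$
Condition (3.5) says that $H(t)=o(t^{1/2})$ as $t\to0$. In this section the prior is a single Dirichlet process whose shape $\alpha$ charges $Q_0$-almost every $A_y$. Let $V$ be the mass that $F$ puts outside the exact values. Probabilities refer to the joint law of the data and a posterior draw.

**Lemma 4.1.** *If $n\ge|\alpha|$ and $nH(1/n)\ge48$, then $P\{V\ge H(1/n)/24\}\ge1/120$. Consequently, $n^{1/2}V\to0$ in probability implies $H(t)=o(t^{1/2})$.*

**Proof.** Put $\lambda=nH(1/n)$. Let $N_0$ count the reported sets of $F_0$-mass at most $1/n$ that contain no exact value. Then $EN_0\ge\lambda(1-1/n)^{n-1}\ge\lambda/e$ and $EN_0^2\le\lambda^2+\lambda$. The Paley–Zygmund inequality gives $P(N_0\ge\lambda/6)\ge1/60$.

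The $N_0$ corresponding imputations $Z_i^*$ differ from all the exact values. Given the imputations, $V$ therefore dominates a beta variable with parameters $N_0$ and $n+|\alpha|-N_0$. If $N_0\ge8$, Chebyshev's inequality shows that this variable is at least $N_0/(4n)$ with probability at least $1/2$. This proves the first assertion. The second follows because $H$ is monotone. ∎

**Theorem 4.1.** *Consider censoring sets with $\inf\pi>0$, and the assertion*
$$\mathcal L\{n^{1/2}[F(Ih)-T_n(h)]\,|\,\boldsymbol x\}\to N(0,\operatorname{Var}F_0(h|X)).\tag{4.1}$$

(a) *Let $F_0$ be nonatomic. Then (4.1) holds for all bounded $h$ and all shapes $\alpha$ as above if and only if $H(t)=o(t^{1/2})$.*

(b) *Attach to $Z$ an independent Bernoulli$(1/4)$ mark $\varepsilon$, seen only when $Z$ is seen exactly. Take any $\alpha$ as above, and use the prior shape $\alpha\otimes\mathrm{Bernoulli}(1/2)$. For $h=(\varepsilon-1/4)/\pi+1/4$, the functional $F(Ih)$ is the probability of the mark $1$. It satisfies (4.1) if and only if $H(t)=o(t^{1/2})$.*

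**Proof.** Sufficiency follows from Theorem 3.1 in both cases. For necessity in (a), take $\mathcal C$ and $\alpha$ as in the proof of Theorem 2.1, and let $h=1_{\mathcal C}/\pi$. Then $Ih=1_{\mathcal C}$. Almost surely, $F_0(h|X)=0$ and $F(Ih)=V$. So (4.1) says that $n^{1/2}V\to0$, and Lemma 4.1 applies.

In (b), $F_0(h|y)=1/4$, so $Ih=\varepsilon$. Represent a posterior draw as
$$F=\sum_{j\in J}w_j\delta_{(Z_j,\varepsilon_j)}+\sum_lw_l'\delta_{(\zeta_l,\varepsilon_l')},$$
where the second sum comes from the prior shape. Thus $\sum w_l'\ge V$. The likelihood of the reports does not involve marks. Given the $\sigma$-field $\mathcal S$ generated by everything except the marks, the $\varepsilon_j$ and $\varepsilon_l'$ are therefore independent, with means $1/4$ and $1/2$. The variable in (4.1) is
$$\xi_n=n^{1/2}\Big[\sum_{j\in J}\Big(w_j-\frac1{n\pi(Z_j)}\Big)\Big(\varepsilon_j-\frac14\Big)+\sum_lw_l'\Big(\varepsilon_l'-\frac12\Big)+\frac14\sum_lw_l'\Big].$$
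Hence $E[\xi_n|\mathcal S]\ge n^{1/2}V/4$. With $s_n^2=E[\xi_n^2|\mathcal S]$, we also have $E[\xi_n^4|\mathcal S]\le Cs_n^4$.

Suppose (4.1) holds, with limiting variance $\sigma^2$. By the conditional Paley–Zygmund inequality, tightness of $\xi_n$ implies tightness of $s_n$. For fixed $K$, the variables $\xi_n1\{s_n\le K\}$ are uniformly integrable. Pass to weak limits of $(\xi_n,1\{s_n\le K\})$. The first coordinate of any such limit has mean zero, so the Cauchy–Schwarz inequality gives
$$\limsup_nE[n^{1/2}V/4;\,s_n\le K]\le\limsup_nE[\xi_n;\,s_n\le K]\le\sigma\sup_nP(s_n>K)^{1/2}.$$
Letting $K\to\infty$ shows that $n^{1/2}V\to0$ in probability. Apply Lemma 4.1 to the marked model, which has the same $H$. ∎

**Remark 4.1.** Part (b) shows that the threshold is not caused by singular shapes or by degenerate limits. The rate in Theorem 3.1 is sharp as well. If $H(t)\asymp t^\beta$ with $0<\beta<1/2$ and $M_n$ is bounded, that rate is $n^{-\beta}$. For nonatomic $F_0$, Lemma 4.1 shows that it is attained by the prior and functional used in (a).

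We close with a model in which the absence of entropy conditions matters. Let $F_0$ be standard normal and let $\pi\equiv\eta$. A report consists of an independent variable $u$, uniform on $[1,2]$, together with the information whether $\cos(uZ)>0$. Here $|Q|=2(1-\eta)$, so Corollary 3.1 applies. In particular, it applies to every fixed mixture of the priors $D(\cdot|F_0+\delta_\phi)$, $\phi\in\mathbb R$.

**Proposition 4.1.** *In this model, if $\eta$ is small enough, there is a Kolmogorov neighborhood $\mathcal U$ of $F_0$ such that the following hold almost surely.*

(a) *For large $n$, no maximizer of the likelihood $\prod_{j\in J}F\{Z_j\}\prod_{i\notin J}F(A_{Y_i})$ lies in $\mathcal U$.*

(b) *The posteriors $\Pi_\phi$ under the member priors satisfy $\inf_\phi\Pi_\phi(\mathcal U|\boldsymbol x)\to0$.*

**Proof.** Choose $\epsilon>0$ so that the mean $c$ of $-\log\{F_0(A_Y)+\epsilon\}$, given that a report occurs, is positive. This does not depend on $\eta$. On any bounded interval, the sets $A_y$ are unions of boundedly many intervals. Hence there is a neighborhood $\mathcal U$ on which $F(A_y)\le F_0(A_y)+\epsilon$ for all $y$. By the strong law,
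$$\sup_{F\in\mathcal U}\prod_{i\notin J}F(A_{Y_i})\le\exp\{-n(1-\eta)c+o(n)\}.\tag{4.2}$$
Choose $\eta$ so small that $c'=-\eta\log\eta-(1-\eta)\log(1-\eta)$ is less than $(1-\eta)c$.

The observed values of $u$ are almost surely rationally independent. By Kronecker's theorem, their common real multiples are dense in the torus. Some point $z^*$ therefore lies in every reported set.

Put $j=|J|$. The distribution $N/n+(1-j/n)\delta_{z^*}$ has likelihood at least $j^{-j}e^{-nc'+o(n)}$. The exact values are distinct, so they contribute at most $j^{-j}$ to the likelihood of any $F$. Together with (4.2), this proves (a).

For $\phi=z^*$, the mass $F\{z^*\}$ under $D(\cdot|F_0+\delta_\phi+N)$ dominates a beta$(1,j+1)$ variable. The normalizing constant in (1.2) is thus at least
$$\binom{n+1}{j+1}^{-1}=e^{-nc'+o(n)}.$$
Comparison with (4.2) proves (b). ∎

## 5. Concluding Remarks

The mixing distribution remains irrelevant for coarsened data, even where no approximation holds uniformly over the member priors. Once $\inf\pi>0$, the obstacle to Theorem 3.1 is the number of censoring sets too small to contain an exact value. Each of these acts like one unit of prior mass, and a total of $o(n^{1/2})$ units can be tolerated.

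When $\pi$ is positive but not bounded away from zero, we have proved consistency only. Limits on the whole line under right or double censoring are therefore not generally included. We have not treated beta-neutral priors, or determined how far (3.6) can be weakened.

## References

Antoniak, C. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2**, 1152-1174.

Brunner, L. J. and Lo, A. Y. (1996). Limiting posterior distributions under mixture of conjugate priors. *Statist. Sinica* **6**, 187-197.

Chérief-Abdellatif, B.-E. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Doss, H. (1994). Bayesian nonparametric estimation for incomplete data via successive substitution sampling. *Ann. Statist.* **22**, 1763-1786.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **4**, 831-853.

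Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209-230.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500-531.

Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* **35**, 192-223.

Ghosh, J. K., Hjort, N. L., Messan, C. and Ramamoorthi, R. V. (2006). Bayesian bivariate survival estimation. *J. Statist. Plann. Inference* **136**, 2297-2308.

Gu, M. G. and Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Ann. Statist.* **21**, 611-624.

Heitjan, D. F. and Rubin, D. B. (1991). Ignorability and coarse data. *Ann. Statist.* **19**, 2244-2253.

Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. *Statist. Sinica* **9**, 501-519.

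Kim, Y. (2009). A Bernstein-von Mises theorem for doubly censored data. *Statist. Sinica* **19**, 581-595.

Kim, Y. and Lee, J. (2004). A Bernstein-von Mises theorem in the nonparametric right-censoring model. *Ann. Statist.* **32**, 1492-1512.

Kim, Y., Lee, J. and Kim, J. (2005). Bayesian bootstrap analysis of doubly censored data using Gibbs sampler. *Statist. Sinica* **15**, 969-980.

Lo, A. Y. (1982). Bayesian nonparametric statistical inference for Poisson point processes. *Z. Wahrsch. Verw. Gebiete* **59**, 55-66.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* **15**, 360-375.

Lo, A. Y. (1993). A Bayesian bootstrap for censored data. *Ann. Statist.* **21**, 100-123.

Ray, K. and van der Vaart, A. W. (2021). On the Bernstein-von Mises theorem for the Dirichlet process. *Electron. J. Statist.* **15**, 2224-2246.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. Roy. Statist. Soc. Ser. B* **38**, 290-295.

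van der Laan, M. J. (1995). An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. *Bernoulli* **1**, 335-341.

van der Vaart, A. W. (1994). Maximum likelihood estimation with partially censored data. *Ann. Statist.* **22**, 1896-1916.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer-Verlag, New York.
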